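\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Lazy Cutting-Plane Algorithm for Constrained Finite Sums:\\ Polynomially Many Components at the Query Cost of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function of $d$ variables can be minimized to high accuracy with $\Ot(d)$ first-order queries. For a sum of $n$ convex functions that must be queried one at a time, cutting-plane methods pay this price $n$ times. Variance-reduced methods avoid the factor $n$, but their cost is polynomial in the inverse accuracy or the condition number. We give a randomized algorithm that minimizes such a sum over a compact convex set with $\Ot(d+nd^{3/4})$ component queries. The dependence on the accuracy is polylogarithmic, and no smoothness, strong convexity or sparsity is assumed. Hence a sum of up to $d^{1/4}$ functions is, up to logarithms, no harder than a single function. For piecewise linear components with polynomially many pieces, the same holds for up to $\sqrt d$ functions. We also prove a lower bound. For $n\le d^{1/4}$ and $\epsilon\lesssim LD^2/(n\log d)$, it shows that the query complexity of $L$-smooth convex finite sums over sets of diameter $D$ is $\tilde\Theta(\min\{\sqrt{nLD^2/\epsilon},\,d\})$.
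\end{abstract}

\section{Introduction}
We study the number of oracle calls needed to solve
\begin{equation}\label{problem}
\min_{x\in\C}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where $\C\subset\R^d$ is compact and convex and every $f_i$ is convex. One query returns the value or a subgradient of one component at one point. A component may be the loss on an example, the loss on all the data held by one machine, or the optimal value of a subproblem. The goal is a point of $\C$ whose value is within $\epsilon$ of the optimum.

For $L$-smooth components and a set of diameter $D$, conditional gradient sliding (CGS) needs $\Oh(n\sqrt{LD^2/\epsilon})$ component gradients \citep{lan2016}. Variance reduction removes the need to query every component in every iteration. The ARCS algorithm of \citet{wei2021}, which is the starting point of this work, uses it to reach $\Ot(n+\sqrt{nLD^2/\epsilon})$ without projections. This rate is essentially optimal when the dimension is large enough \citep{woodworth2016}.

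In a given dimension, the rate ceases to be optimal as $\epsilon$ decreases, because cutting-plane methods need only $\Ot(d)$ full subgradients. These cost $\Ot(nd)$ component queries, so the benefit of the finite-sum structure is lost. To our knowledge, $\Ot(nd)$ is the best published bound for general convex components with polylogarithmic dependence on $1/\epsilon$. It is also plausible as the true answer, since minimizing even one component takes $\Omega(d)$ queries.

We show that it is not the true answer. For a polynomial range of $n$, the factor $n$ can be removed altogether. Table~\ref{table1} compares the bounds.

\begin{table}[t]
\caption{Component queries for problem (\ref{problem}). Here $d_i$ is the number of coordinates on which $f_i$ depends, and $\Ot$ hides polylogarithmic factors, including those in $1/\epsilon$. The lower bound holds for $8n\le d$ and $\epsilon\lesssim LD^2/(n\log d)$.}
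\label{table1}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
Method & Components & Queries\\ \hline
CGS \citep{lan2016} & smooth & $\Oh(n\sqrt{LD^2/\epsilon})$\\
Varag \citep{lan2019}, ARCS & smooth & $\Ot(n+\sqrt{nLD^2/\epsilon})$\\
Cutting planes \citep{vaidya1996} & general & $\Ot(nd)$\\
\citet{dong2022} & general & $\Ot(\sum_i d_i)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & general & $\Ot(d+nd^{3/4})$\\
\textbf{Theorem~\ref{thm:main}}, $n\le d$ & $N$ affine pieces & $\Ot(d+n\sqrt d\,\log^{1/4}N)$\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & smooth & $\tilde\Omega(\min\{\sqrt{nLD^2/\epsilon},\,d\})$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a Lazy Averaged Cutting-plane (LAC) algorithm that solves (\ref{problem}) with $\Ot(d+nd^{3/4})$ queries. Up to logarithms, it improves on cutting planes by the factor $\min\{n,d^{1/4}\}$ for all $n$ and $d$. For piecewise linear components and $n\le d$, the factor is $\min\{n,\sqrt d\}$.
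\item We prove a matching lower bound for $n\le d^{1/4}$. In that range the gradient complexity of ARCS is optimal, up to logarithms, for $nLD^2/d^2\lesssim\epsilon\lesssim LD^2/(n\log d)$, and that of LAC is optimal for all smaller $\epsilon$.
\end{itemize}
The results concern queries to the components. We do not bound the work spent on $\C$, and we do not claim optimality for general components when $n>d^{1/4}$.

\section{Related Works}
\textbf{Variance Reduction and Conditional Gradients.} \citet{allenzhu2017} and \citet{lan2019} gave accelerated variance-reduced methods for smooth finite sums. \citet{hazan2016} and \citet{wei2021} combined variance reduction with the sliding version of the method of \citet{frank1956}. The lower bounds of \citet{woodworth2016} use a dimension that grows with $n$ and $1/\epsilon$.

\smallskip\noindent\textbf{Cutting-Plane Methods.} For one function, the high-accuracy complexity is of order $d\log(1/\epsilon)$ \citep{nemirovski1983}, also for randomized algorithms \citep{braun2017}. It is nearly attained in polynomial time \citep{vaidya1996,lee2015}. Even quadratics need $\tilde\Omega(d)$ queries \citep{braverman2020}. The closest earlier work is that of \citet{dong2022}, who minimize a sum with $\Ot(\sum_i d_i)$ queries. As they note, this equals the cutting-plane bound when every component depends on all coordinates. Like them, we pass to the epigraphs of the components.

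\smallskip\noindent\textbf{Techniques.} \citet{bubeck2020} bounded the movement of the Steiner point by the decrease in mean width, in order to chase nested convex bodies. See \citet{martinez2026} for a recent use of movement bounds in single-function optimization. We combine the argument of \citet{bubeck2020} with rank-one changes of metric, as in space dilation \citep{shor1985} and the second-order perceptron \citep{cesa2005}. Querying between a feasible point and an outer candidate is the in-out rule of \citet{benameur2007}. Sampling violated constraints more often goes back to \citet{clarkson1995}. Gaussian perturbation of the queries is standard in parallel optimization \citep{duchi2012,bubeck2019}. Our lower bound uses the local smoothing idea of \citet{guzman2015}.

\section{Preliminaries}
Let $f^*$ be the optimal value of (\ref{problem}) and $x^*$ a minimizer. We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed Euclidean ball. For a positive definite matrix $M$, put $\|v\|_M=\sqrt{v^\top Mv}$ and $\|a\|_M^*=\sqrt{a^\top M^{-1}a}$. The distance in $\|\cdot\|_M$ is $\dist_M$. The standard Gaussian tail function is $\bar\Phi$.

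\begin{definition}
Let $P$ be a nonempty compact convex set with support function $h_P(g)=\max_{p\in P}\ip gp$, and let $g\sim\N(0,M)$. The width and the Steiner point of $P$ in the metric $M$ are
\[
w(P,M)=\E\, h_P(g),\qquad s(P,M)=\E\,\nabla h_P(g)=\E\,\arg\max_{p\in P}\ip gp .
\]
\end{definition}
The Steiner point is an average of solutions of linear optimization problems over $P$, so it lies in $P$. Comparing $P$ with a segment inside it shows that its diameter in $\|\cdot\|_M$ is at most $\sqrt{2\pi}\,w(P,M)$.

\subsection{Assumptions}
\begin{assum}\label{a1}
The set $\C$ is compact and convex, with diameter at most $D$. The algorithm knows $\C$ and a point $x^0\in\C$.
\end{assum}
\begin{assum}\label{a2}
Each $f_i:\R^d\to\R$ is convex, and is $G$-Lipschitz on $B(x^0,2D)$.
\end{assum}
An $L$-smooth convex component satisfies A\ref{a2} with $G=\|\nabla f_i(x^0)\|+2LD$. The constant $G$ enters our upper bounds only through logarithms.

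\subsection{Oracles}
\begin{itemize}
\item The function query oracle returns $f_i(x)$ for a given $i$ and $x\in\R^d$.
\item The gradient query oracle returns a subgradient of $f_i$ at $x$.
\item A separation oracle for a closed convex set $K$ receives a point $v$. It either reports that $v\in K$, or returns $(a,b)$ with $\ip av>b$ and $\ip a\cdot\le b$ on $K$.
\end{itemize}
The query complexity of (\ref{problem}) counts the calls to the first two oracles together.

\subsection{A Feasibility Problem}\label{sec:feas}
We will reduce (\ref{problem}) to the following problem. We are given separation oracles for closed convex sets $K_1,\dots,K_n\subset\R^m$, a compact convex set $P_0$ of diameter at most $5$, and a point $X^0$ with $B(X^0,1)\subset\bigcap_iK_i$. We are also given $r,\rho\in(0,1/2]$, with the promise that
\begin{equation}\label{promise}
B(y^*,r)\subset\textstyle\bigcap_iK_i\quad\text{for some unknown }y^*\in P_0 .
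\end{equation}
The task is to find $X\in\bigcap_iK_i$ of the form $\rho'X^0+(1-\rho')y$ with $y\in P_0$ and $0\le\rho'\le\rho$.

Put $\nu=m$ in general. If each oracle takes its vectors $a$ from a fixed set of size at most $N$, where $N\ge3$, put $\nu=\min\{m,\log N\}$ instead.

\section{Algorithms and Analyses}
A cutting-plane method for the feasibility problem makes only $\Ot(m)$ cuts. The expensive part is finding them, since the current candidate may violate just one of the $n$ sets. LAC does not wait for a candidate that satisfies every set. It averages candidates that are nearly feasible for each set most of the time.

The algorithm maintains a set $P\ni y^*$, a metric $M$, a candidate $y$ near $s(P,M)$, and a feasible point $X$. It tests the sets at Gaussian perturbations of
\[
z=(1-\alpha)X+\alpha y .
\]
Each cut shrinks $P$ and increases $M$ along the normal of the cut. It is charged a \emph{cost} that measures how far $y$ moved. The analysis rests on three facts.
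\begin{enumerate}
\item The total cost of all cuts is $\Ot(m)$ (Lemma~\ref{lem:total}).
\item The infeasibility of $z$ for $K_i$ is at most a small constant plus the cost of repairing it (Lemma~\ref{lem:lip}). Testing each set at a rate that grows with its past cost therefore keeps its average infeasibility small.
\item Increasing $M$ magnifies old errors, but it also removes Gaussian noise. The room left by the removed noise absorbs those errors (Lemma~\ref{lem:refine}).
\end{enumerate}

Let $\beta\in(0,1/2]$ be the allowed failure probability and let $c_0$ be a sufficiently large absolute constant. The parameters are
\begin{equation}\label{params}
\begin{gathered}
\theta=\frac{\bar\Phi(16)}{32},\qquad
\ell=\Big\lceil c_0\sqrt{\log\tfrac{2nm}{r\rho\beta}}\,\Big\rceil,\qquad
\kappa=\frac1{2\ell^2},\qquad \alpha=\frac1{\sqrt\nu},\qquad \sigma=\frac{\alpha}{4\ell},\\
\gamma=\lceil\sqrt{\alpha m}\,\rceil,\qquad H=n\gamma+\gamma^2,\qquad W=210\,\ell^6m,\\
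J=\lceil4\ell^2/\theta\rceil,\qquad T=\lceil16\ell^2H/\theta\rceil,\qquad
S=\lceil2\alpha^{-1}\log(1/\rho)\rceil .
\end{gathered}
\end{equation}
The absolute constants are very large, and we have not tried to reduce them.

\begin{algorithm}[htb]
\caption{Check$(i)$, acting on the shared state $(X,P,M,y)$}\label{alg:check}
\begin{algorithmic}[1]
\STATE Set $j=0$.
\WHILE{$j<J$}
\STATE Draw $\xi\sim\N(0,\sigma^2M^{-1})$ and call the oracle of $K_i$ at $(1-\alpha)X+\alpha y+\xi$.
\IF{the point lies in $K_i$}
\STATE Set $j=j+1$.
\ELSE
\STATE Scale the returned pair $(a,b)$ so that $\|a\|_M^*=1$.
\STATE Set $P^+=P\cap\{p:\ip ap\le b\}$ and $M^+=M+\kappa aa^\top$.
\STATE Choose $y^+\in P_0$ with $\|y^+-s(P^+,M^+)\|_{M^+}\le1$.
\STATE Charge this cut the cost $1+4\ell\|y^+-y\|_M$.
\STATE Set $(P,M,y)=(P^+,M^+,y^+)$ and $j=0$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{sweep} consists of Check$(1),\dots,$Check$(n)$. Algorithm~\ref{alg:lac} has two interruption rules, applied at every cut.
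\begin{itemize}
\item If $P^+$ is empty, or the total cost exceeds $W$, the run stops and reports failure.
\item Otherwise, if the cost incurred in the current epoch exceeds $\gamma^2$, the epoch is \emph{abandoned}. A new epoch starts with the updated $(P,M,y)$ and the same $X$.
\end{itemize}
By the second rule, the probabilities in line~\ref{line:pick} sum to at most one.

\begin{algorithm}[htb]
\caption{Lazy Averaged Cutting-plane (LAC) algorithm}\label{alg:lac}
\begin{algorithmic}[1]
\STATE Set $X=X^0$, $P=P_0$, $M=(m/\theta)I$. Choose $y\in P_0$ with $\|y-s(P,M)\|_M\le1$.
\WHILE{fewer than $S$ epochs have been completed}
\STATE Start an epoch: set $C_1=\dots=C_n=0$ and perform a sweep.
\FOR{$t=1,\dots,T$}
\WHILE{the cost incurred since the start of the last sweep exceeds $\gamma$}
\STATE Perform a sweep.\label{line:extra}
\ENDWHILE
\STATE Record $z_t=(1-\alpha)X+\alpha y$ and $M_t=M$.\label{line:record}
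\STATE Pick $i_t=i$ with probability $(\gamma+C_i)/H$, and no index with the remaining probability.\label{line:pick}
\STATE If an index was picked, run Check$(i_t)$ and add its cost to $C_{i_t}$.
\ENDFOR
\STATE Complete the epoch: set $X=\frac18X+\frac78\cdot\frac1T\sum_{t=1}^Tz_t$.
\ENDWHILE
\STATE \textbf{Output} $X$.
\end{algorithmic}
\end{algorithm}

We first state the guarantee for the feasibility problem. All proofs are in the appendix.

\begin{theorem}[Feasibility]\label{thm:feas}
Algorithm~\ref{alg:lac} always makes
\[
\Oh\big(\ell^{10}(m+n\sqrt m\,\nu^{1/4})\big)
\]
separation queries. Under the promise (\ref{promise}), it solves the problem of Section~\ref{sec:feas} with probability at least $1-\beta$.
\end{theorem}

For (\ref{problem}), the sets $K_i$ are the epigraphs of the components. The set $P_0$ encodes $\C$ and a guess of the optimal value, and the guess is found by bisection.

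\begin{theorem}[Convex finite sums]\label{thm:main}
Suppose A\ref{a1} and A\ref{a2} hold. Let $0<\epsilon\le GD$, $\beta\in(0,1/2]$ and $\Lambda=\log\frac{2ndGD}{\epsilon\beta}$. There is a randomized algorithm that returns $x\in\C$ such that $f(x)-f^*\le\epsilon$ with probability at least $1-\beta$. It has the following query complexity.

$\bullet$ For all $n$ and $d$, it makes $\Oh\big((d+nd^{3/4})\Lambda^6\big)$ queries.

$\bullet$ If $n\le d$ and the gradient oracle of each $f_i$ has at most $N$ possible answers, where $N\ge3$ is known, it makes $\Oh\big((d+n\sqrt d\,\log^{1/4}N)\Lambda^6\big)$ queries.
\end{theorem}

An average component thus receives $\Ot(d/n+d^{3/4})$ queries. When $n$ grows polynomially with $d$, this is far fewer than would be needed to minimize that component alone. The second case covers maxima of $N$ unknown affine functions, when the oracle returns the slope of an active piece. Next we give the lower bound.

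\begin{theorem}[Lower bound]\label{thm:lower}
Let $\C=B(0,1)\subset\R^d$, let $L>0$, and let $k$ be an integer with $8\le k\le d/n$. Put $G=L/(16k\sqrt{nk}\log(40nk))$. For every randomized algorithm that makes at most $nk/100$ queries, there are convex, $L$-smooth, $G$-Lipschitz functions $f_1,\dots,f_n$ on which its output $\hat x$ satisfies
\[
f(\hat x)-f^*\ \ge\ \frac{G}{8\sqrt{nk}}=\frac{L}{128\,nk^2\log(40nk)}
\]
with probability at least $2/3$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge16$ and $n\le d^{1/4}$. Consider the worst-case number of queries needed to solve (\ref{problem}) with probability $2/3$ under A\ref{a1} and A\ref{a2}.

$\bullet$ For $\epsilon<GD/(16\sqrt d)$, it is $\tilde\Theta(d)$.

$\bullet$ If the components are also $L$-smooth, $G\ge LD$, and $\epsilon\le cLD^2/(n\log d)$ for a small absolute constant $c$, it is
\[
\tilde\Theta\Big(\min\Big\{\sqrt{nLD^2/\epsilon},\ d\Big\}\Big).
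\]
Here $\tilde\Theta$ hides powers of $\log(2ndGD/\epsilon)$.
\end{corollary}

The two terms in the minimum meet at $\epsilon=nLD^2/d^2$. The better of ARCS and a standard cutting-plane method keeps getting more expensive beyond this point, until it reaches $nd$ queries at $\epsilon=LD^2/(nd^2)$. Corollary~\ref{cor} shows that this last factor of $n$ is unnecessary.

Like a conditional gradient method, LAC stays in $\C$ by taking convex combinations, although its perturbed queries may lie outside $\C$. Its work between queries is much heavier than that of ARCS, since it must approximate Steiner points. The tolerance in the choice of $y^+$ permits a Monte Carlo approximation.

\section{Conclusion}
Randomization can exploit the finite-sum structure even when the dependence on the accuracy is polylogarithmic. A sum of $n$ convex functions in $\R^d$ can be minimized with $\Ot(d+nd^{3/4})$ component queries. For $n\le d^{1/4}$ this matches the cost of a single function, and together with the variance-reduced rate it gives the complexity of smooth convex finite sums up to logarithms. We do not know the largest $n$ for which $\Ot(d)$ queries suffice. We also do not know whether the same bound can be reached with only $\Ot(d)$ calls to a linear oracle for $\C$.

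\appendix

\section{Fundamental Lemmas}
Put $k_*=5\ell^4m$ and $\Delta=18\ell^4m$. For $c_0$ large enough in (\ref{params}), we have $\ell\ge3$ and
\begin{equation}\label{ellcond}
\begin{gathered}
\ell^4\ge\frac5{\sqrt\theta},\qquad (\Delta+2)\sqrt m\le e^{\ell^2/4},\qquad
1+\frac{k_*(\Delta+2)^2}{r^2}\le e^{\ell^2},\\
2\log_2(1+\gamma)\le\ell^2,\qquad S\le\ell^2/\alpha .
\end{gathered}
\end{equation}
The first two lemmas bound the cost of the cuts. They use Gaussian estimates collected in Appendix~\ref{app:aux}.

\begin{lemma}[One cut]\label{lem:one}
Let $P$ have diameter at most $\Delta$ in $\|\cdot\|_M$, and let $s=s(P,M)$. Suppose that $\|a\|_M^*=1$, that $\ip as>b-2$, and that $P^+=P\cap\{\ip a\cdot\le b\}$ is nonempty. Put $M^+=M+\kappa aa^\top$ and $\omega=w(P,M)-w(P^+,M)\ge0$. Then
\[
w(P^+,M^+)\le w(P,M)-\frac\omega2+1,\qquad \|s(P^+,M^+)-s\|_M\le2\ell(\omega+1).
\]
\end{lemma}
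\begin{proof}
After a linear change of coordinates, $M=I$ and $\|a\|=1$. Let $g\sim\N(0,I)$ and $\eta\sim\N(0,1)$ be independent. Write $h=h_{P^+}$ and $s_1=s(P^+,I)$.

\emph{Shrinking the set.} The function $\varphi_1=h_P-h$ satisfies $0\le\varphi_1(g)\le\Delta\|g\|$, $\E\varphi_1=\omega$ and $\E\nabla\varphi_1=s-s_1$. Lemma~\ref{lem:stein} and (\ref{ellcond}) give
\begin{equation}\label{move1}
\|s-s_1\|\le\ell\omega+1 .
\end{equation}

\emph{Increasing the metric.} The vector $g+\sqrt\kappa\,\eta a$ has covariance $M^+$. Define
\[
\varphi_2(g)=\E_\eta h(g+\sqrt\kappa\,\eta a)-h(g),\qquad \omega'=\E\varphi_2=w(P^+,M^+)-w(P^+,I).
\]
Jensen's inequality gives $\varphi_2\ge0$. Translating $P^+$ so that it contains the origin leaves $\varphi_2$ unchanged and makes $h$ $\Delta$-Lipschitz, so $\varphi_2\le\Delta$. Also $\E\nabla\varphi_2=s(P^+,M^+)-s_1$. By Lemma~\ref{lem:stein},
\begin{equation}\label{move2}
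\|s(P^+,M^+)-s_1\|\le\ell\omega'+1 .
\end{equation}

\emph{Bounding $\omega'$.} Let $g^\perp$ be the component of $g$ orthogonal to $a$, and put $q(t)=\E h(g^\perp+ta)-bt$. This function is convex. Every $p\in P^+$ satisfies $-(\Delta+2)\le\ip ap-b\le0$, so $-(\Delta+2)\le q'\le0$. Since $q'$ has one sign, (\ref{move1}) gives
\[
\E|q'(\eta)|=b-\ip a{s_1}\le\ell\omega+3 .
\]
Let $\chi=\sqrt{1+\kappa}$. By convexity and $\chi-1\le\kappa/2$,
\[
\omega'=\E[q(\chi\eta)-q(\eta)]\le\frac\kappa2\,\E\big[|\eta|\,|q'(\chi\eta)|\big].
\]
On $[-\chi\ell,\chi\ell]$, the density of $\chi\eta$ is at most $e^{\kappa\ell^2/2}\le2$ times that of $\eta$. Moreover $\E[|\eta|\mathbf 1_{|\eta|>\ell}]\le e^{-\ell^2/2}$. Splitting at $|\eta|=\ell$ yields
\[
\omega'\le\kappa\ell(\ell\omega+3)+\frac\kappa2(\Delta+2)e^{-\ell^2/2}\le\frac\omega2+\frac3{2\ell}+\frac12\le\frac\omega2+1 .
\]
The first claim follows from $w(P^+,M^+)=w(P,I)-\omega+\omega'$. By (\ref{move1}) and (\ref{move2}), the Steiner point moves by at most $\frac32\ell\omega+\ell+2\le2\ell(\omega+1)$.
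\end{proof}

Call a normalized cut $(a,b)$ in Algorithm~\ref{alg:check} \emph{useful} if $\ip ay>b-1$.

\begin{lemma}[Total cost]\label{lem:total}
Assume (\ref{promise}). As long as all cuts are useful, $P$ is nonempty, there are fewer than $k_*$ cuts, and their total cost is at most $W$.
\end{lemma}
\begin{proof}
Every cut keeps $B(y^*,r)$ in its halfspace, so $y^*\in P$ throughout. A useful cut satisfies $\ip a{s(P,M)}>b-2$, because $\|y-s(P,M)\|_M\le1$.

The initial width is at most $5m/\sqrt\theta\le\ell^4m$. We claim that after $k\le k_*$ cuts the width is at most $\ell^4m+k$. Indeed, this bound implies that the diameter is at most $\sqrt{2\pi}\cdot6\ell^4m\le\Delta$. So Lemma~\ref{lem:one} applies to the next cut, which raises the width by at most one.

Each of the first $k_*$ cuts satisfies
\[
r\|a\|\le b-\ip a{y^*}<2+\ip a{s(P,M)-y^*}\le2+\Delta .
\]
Each cut multiplies $\det M$ by $1+\kappa$, and the initial metric dominates $I$. If $k_*$ cuts occurred, we would have
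\[
(1+\kappa)^{k_*}\le\Big(1+\frac{k_*(\Delta+2)^2}{r^2}\Big)^m\le e^{\ell^2m}.
\]
This is false, since $k_*\log(1+\kappa)\ge k_*\kappa/2=\frac54\ell^2m$. So the number $k$ of cuts is less than $k_*$.

Let $\omega_1,\dots,\omega_k$ be the values of $\omega$ in Lemma~\ref{lem:one}. Widths are nonnegative, so $\sum_j\omega_j\le2(\ell^4m+k)$, and $\sum_j(\omega_j+1)\le17\ell^4m$. At cut $j$,
\[
\|y^+-y\|_M\le2\ell(\omega_j+1)+2\le3\ell(\omega_j+1).
\]
The total cost is therefore at most $k+12\ell^2\cdot17\ell^4m\le W$.
\end{proof}

We now define the measure of infeasibility. For positive definite $Q\preceq M$, let
\[
\delta_i(v;Q,M)=\frac1\sigma\,\E\dist_Q(v+\xi,K_i),\qquad\xi\sim\N(0,\sigma^2M^{-1}).
\]
This quantity is convex in $v$ and nondecreasing in $Q$. It is nonincreasing in $M$, by Jensen's inequality. Lemma~\ref{lem:iso} with $c=0$ shows that
\begin{equation}\label{probtodist}
\Prob(v+\xi\notin K_i)\le p\le\theta\quad\Longrightarrow\quad\delta_i(v;Q,M)\le\delta_i(v;M,M)\le p .
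\end{equation}

\begin{lemma}[Cost bounds the change in infeasibility]\label{lem:lip}
Fix $X$ and $Q\preceq M$. For every $i$, a cut changes $\delta_i((1-\alpha)X+\alpha y;Q,M)$ by at most the cost of that cut, in absolute value.
\end{lemma}
\begin{proof}
Replacing $y$ by $y^+$ changes it by at most $(\alpha/\sigma)\|y^+-y\|_Q\le4\ell\|y^+-y\|_M$. Next,
\[
M^{-1}-(M^+)^{-1}=\tfrac\kappa{1+\kappa}M^{-1}aa^\top M^{-1}.
\]
So the old and new noises can be coupled to differ by $\sigma\sqrt{\kappa/(1+\kappa)}\,\eta M^{-1}a$, where $\eta\sim\N(0,1)$. Since $\|M^{-1}a\|_Q\le\|a\|_M^*=1$, replacing $M$ by $M^+$ changes it by at most one.
\end{proof}

The next lemma converts bounds in an old metric $Q$ into a bound in a new metric $M$. The loss does not depend on how much larger $M$ is.

\begin{lemma}[Change of metric]\label{lem:refine}
Let $Q\preceq M$, $\lambda\in[1/8,1]$ and $u,v\in\R^m$. If
\[
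E:=2\lambda\,\delta_i(u;Q,Q)+(1-\lambda)\,\delta_i(v;Q,M)\le2\theta,
\]
then $\delta_i(\lambda u+(1-\lambda)v;M,M)\le2E$.
\end{lemma}
\begin{proof}
By rescaling $Q$ and $M$ we may take $\sigma=1$. Let $\xi\sim\N(0,M^{-1})$ and $\zeta\sim\N(0,Q^{-1}-M^{-1})$ be independent. Define
\begin{gather*}
U_1(\xi)=\E_\zeta\dist_Q(u+\xi+\zeta,K_i),\qquad U_2(\xi)=\dist_Q(v+\xi,K_i),\\
U=2\lambda U_1+(1-\lambda)U_2,\qquad F(\xi)=\dist_M(\lambda u+(1-\lambda)v+\xi,K_i).
\end{gather*}
Then $\E U=E$, and we must bound $\E F$.

Fix $\xi$ and a halfspace $\{\ip a\cdot\le b\}$ containing $K_i$. Put $p=\|a\|_M^*$, and let $q$ be the standard deviation of $\ip a\zeta$. Then $\|a\|_Q^*\le p+q$. Let $e_1=\ip a{u+\xi}-b$ and $e_2=\ip a{v+\xi}-b$. With $\eta\sim\N(0,1)$,
\[
(p+q)U_1\ge\E(e_1+q\eta)_+\ge\E\big[(e_1+q\eta)\mathbf 1_{\eta>0}\big]=\frac{e_1}2+\frac q{\sqrt{2\pi}} .
\]
Thus $e_1\le2(p+q)U_1-q/2$. Also $e_2\le(p+q)U_2$. It follows that
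\[
\lambda e_1+(1-\lambda)e_2\le Up+(U-\lambda/2)q .
\]
If $U\le1/16$, the right side is at most $Up$. Divide by $p$ and take the supremum over all halfspaces containing $K_i$. This gives $F\le U$ whenever $U\le1/16$.

Consequently $\min\{F,1/16\}\le U$ everywhere, and
\[
\Prob(F>1/16)\le\Prob(U>1/16)\le16E\le\bar\Phi(16).
\]
The function $F$ is $1$-Lipschitz in the standard Gaussian vector $M^{1/2}\xi$. Lemma~\ref{lem:iso} gives $\E(F-1/16)_+\le E$. Hence $\E F\le2E$.
\end{proof}

\section{Proof of Theorem \ref{thm:feas}}
\textbf{Number of queries.} We have $\alpha m\ge1$, so $\alpha m\le\gamma^2\le4\alpha m$. Every abandoned epoch costs more than $\gamma^2$. The number of epochs is therefore at most $S+W/\gamma^2+1=\Oh(\ell^6/\alpha)$. Outside line~\ref{line:extra}, an epoch calls Check at most $n+T=\Oh(\ell^2(n\gamma+\gamma^2))$ times.

Before each sweep in line~\ref{line:extra}, a cost of more than $\gamma$ has been incurred since the previous sweep began. These periods are disjoint. So line~\ref{line:extra} accounts for at most $nW/\gamma=\Oh(\ell^6n\gamma/\alpha)$ calls to Check.

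There are at most $W+1$ cuts. Within any $J$ consecutive queries of a call to Check, either a cut occurs or the call returns. The number of queries is thus
\[
\Oh\big(J\ell^8(n\gamma+\gamma^2)/\alpha+JW\big)=\Oh\big(\ell^{10}(n\sqrt{m/\alpha}+m)\big),
\]
as claimed. Denote this deterministic bound by $N_{\max}$.

\medskip\noindent\textbf{The invariant.} Let $Q$ be the value of $M$ at the time $X$ was last assigned. Then $Q\preceq M$ at all times. We will show that, with probability at least $1-\beta$,
\begin{equation}\label{inv}
\delta_i(X;Q,Q)\le\theta\qquad\text{for all }i
\end{equation}
throughout the run. Initially $\E\|\xi\|^2\le\theta$ and $B(X^0,1)\subset K_i$. So (\ref{inv}) holds at the start, by Markov's inequality and (\ref{probtodist}). We now exclude three kinds of bad event.

\emph{(a) A cut that is not useful.} Suppose (\ref{inv}) holds when Check$(i)$ draws $\xi$. Lemma~\ref{lem:refine} with $\lambda=1$ gives $\delta_i(X;M,M)\le4\theta\le1$. By Gaussian concentration, with probability at least $1-e^{-\ell^2/2}$,
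\[
\dist_M(X+\xi,K_i)\le\sigma(1+\ell)\le\alpha/2 .
\]
With the same probability, $\ip a\xi\le\sigma(\sqrt{2\nu}+\ell)\le1/2$ for every normalized $a$ that the oracle can return. When $\nu=m$, this follows from concentration of $\|\xi\|_M$. Otherwise it follows from a union bound over the $N$ vectors. If both bounds hold and a cut $(a,b)$ is returned, then
\begin{align*}
0&<(1-\alpha)\big(\ip a{X+\xi}-b\big)+\alpha\big(\ip ay-b\big)+\alpha\ip a\xi\\
&\le\frac\alpha2+\alpha\big(\ip ay-b\big)+\frac\alpha2 ,
\end{align*}
so the cut is useful. A query made under (\ref{inv}) therefore produces a cut that is not useful with conditional probability at most $2e^{-\ell^2/2}$.

\emph{(b) A wrong acceptance.} The state does not change between cuts. Suppose the counter $j$ is set to zero in a state with $\Prob(z+\xi\notin K_i)>\theta/8$. The next $J$ queries all succeed with probability at most $e^{-J\theta/8}\le e^{-\ell^2/2}$. If this never happens, (\ref{probtodist}) gives
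\begin{equation}\label{reset}
\delta_i(z;Q,M)\le\theta/8\qquad\text{whenever Check$(i)$ returns.}
\end{equation}

\emph{(c) Unrepresentative sampling.} Fix an epoch and an index $i$. Define
\[
e_t=\min\big\{\gamma,\ (\delta_i(z_t;Q,M_t)-\theta/8)_+\big\},\qquad
V_t=\frac{e_t\,\mathbf 1[i_t=i]}{\gamma+C_{i,t}},
\]
where $C_{i,t}$ is the value of $C_i$ when $i_t$ is drawn. Put $e_t=V_t=0$ if line~\ref{line:record} of step $t$ is not reached. Then $V_t\in[0,1]$. The number $e_t$ is determined before $i_t$ is drawn, and the conditional mean of $V_t$ is $e_t/H$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process
\[
\exp\Big(\sum_{t'\le t}\Big(\frac{e_{t'}}{2H}-V_{t'}\Big)\Big)
\]
is a supermartingale. With probability at least $1-e^{-\ell^2/2}$, therefore,
\begin{equation}\label{mart}
\frac1H\sum_{t=1}^Te_t\le2\sum_{t=1}^TV_t+\ell^2 .
\end{equation}

Every epoch makes at least one query. By a union bound, the probability that any of these bad events occurs is at most $(3+n)N_{\max}e^{-\ell^2/2}$. This is at most $\beta$ for $c_0$ large enough. Assume from now on that none occurs.

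\medskip\noindent\textbf{An epoch preserves the invariant.} An abandoned epoch changes neither $X$ nor $Q$. Consider a completed epoch that starts with (\ref{inv}), and fix $i$.

When $z_t$ is recorded, the last sweep has run Check$(i)$, and the cost since then is at most $\gamma$. By (\ref{reset}) and Lemma~\ref{lem:lip}, $\delta_i(z_t;Q,M_t)\le\theta/8+\gamma$. Hence
\begin{equation}\label{et}
\delta_i(z_t;Q,M_t)\le\theta/8+e_t .
\end{equation}
Suppose that $i_t=i$, and let $c_t$ be the cost of the resulting call to Check. That call brings the infeasibility down to at most $\theta/8$, so Lemma~\ref{lem:lip} gives $c_t\ge e_t$. Using $v\le\log_2(1+v)$ on $[0,1]$, we get
\[
V_t\le\log_2\frac{\gamma+C_{i,t}+c_t}{\gamma+C_{i,t}} .
\]
These terms telescope, and $C_i\le\gamma^2$ at the end of a completed epoch. So $\sum_tV_t\le\log_2(1+\gamma)$. By (\ref{mart}) and (\ref{ellcond}),
\[
\frac1T\sum_te_t\le\frac{2\ell^2H}T\le\frac\theta8 .
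\]
Let $\bar z=\frac1T\sum_tz_t$, and let $M\succeq M_t$ be the metric at the end of the epoch. Convexity, monotonicity in $M$ and (\ref{et}) give
\[
\delta_i(\bar z;Q,M)\le\frac1T\sum_t\delta_i(z_t;Q,M_t)\le\frac\theta4 .
\]
Apply Lemma~\ref{lem:refine} with $u=X$, $v=\bar z$ and $\lambda=1/8$. Then $E\le\theta/4+\theta/4$, so $\delta_i(\frac18X+\frac78\bar z;M,M)\le\theta$. This is (\ref{inv}) for the new $X$ and $Q$.

\medskip\noindent\textbf{The output.} The invariant holds throughout, so all cuts are useful. By Lemma~\ref{lem:total} the run never reports failure, and it completes $S$ epochs.

If $X\notin K_i$, a separating halfspace gives $\delta_i(X;Q,Q)\ge1/\sqrt{2\pi}>\theta$. Thus the output lies in every $K_i$. Each completed epoch replaces $X$ by $(1-\frac78\alpha)X+\frac78\alpha\bar y$ for some $\bar y\in P_0$. The output is therefore $\rho'X^0+(1-\rho')y$ with $y\in P_0$ and $\rho'=(1-\frac78\alpha)^S\le\rho$. \qed

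\section{Proof of Theorem \ref{thm:main}}
Translate and rescale so that $x^0=0$ and $D=G=1$. Spend $n$ function queries to arrange that $f_i(0)=0$. Then $|f_i|\le1$ on $B(0,1)\supset\C$, and $f^*\in[-1,0]$. Put $\epsilon'=\epsilon/3$.

\medskip\noindent\textbf{The case $n\le d$.} Let $m=d+n\le2d$, and write points of $\R^m$ as $(x,t)$ with $t\in\R^n$. For a level $\tau\in[-1,0]$, define
\begin{gather*}
K_i=\{(x,t):f_i(x)\le\sqrt n\,t_i\},\qquad X^0=(0,(2,\dots,2)),\\
P_0=\Big\{(x,t):x\in\C,\ \|t\|_\infty\le\frac2{\sqrt n},\ \frac1{\sqrt n}\sum_it_i\le\tau\Big\}.
\end{gather*}
The set $P_0$ is nonempty and has diameter at most $\sqrt{17}<5$. Also $B(X^0,1)\subset K_i$.

One function query decides whether $(x,t)\in K_i$. If not, a subgradient $g$ of $f_i$ at $x$ gives the separating halfspace
\[
\{(x',t'):\ip g{x'}-\sqrt n\,t_i'\le\ip gx-f_i(x)\}.
\]
If the gradient oracle has at most $N$ answers, there are at most $N$ such normals.

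Set $r=\epsilon'/(2\sqrt n)$ and $\rho=\epsilon'/(3\sqrt n)$. Suppose $\tau\ge f^*+\epsilon'$. Let $y^*=(x^*,t^*)$ with $t_i^*=(f_i(x^*)+\epsilon')/\sqrt n$. Then $y^*\in P_0$. Every $(x,t)\in B(y^*,r)$ satisfies
\[
f_i(x)\le f_i(x^*)+\epsilon'/2\le\sqrt n\,t_i ,
\]
so the promise (\ref{promise}) holds. With the probability given by Theorem~\ref{thm:feas}, LAC then returns $(x,t)$ with
\[
f(x)\le\frac1{\sqrt n}\sum_it_i\le2\sqrt n\,\rho'+(1-\rho')\tau\le\tau+\epsilon' .
\]
For every $\tau$, the $x$-part of any returned point is a convex combination of points of $\C$, and so lies in $\C$.

We bisect on $\tau$. Start with $\tau_-=-1$, $\tau_+=0$ and the stored point $0$. Run LAC at the midpoint $\tau$, and evaluate $f$ at the returned point with $n$ function queries. If $f(x)\le\tau+\epsilon'$, store $x$ and set $\tau_+=\tau$. Otherwise, or if the run reports failure, set $\tau_-=\tau$. Stop after $\lceil\log_2(1/\epsilon')\rceil$ rounds, and divide the failure probability $\beta$ equally among the rounds.

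With probability at least $1-\beta$, we have $\tau_-\le f^*+\epsilon'$ throughout. The final stored point then satisfies
\[
f(x)\le\tau_++\epsilon'\le\tau_-+2\epsilon'\le f^*+\epsilon .
\]
There are $\Oh(\Lambda)$ rounds, each with $\ell^2=\Oh(\Lambda)$. Theorem~\ref{thm:feas} gives $\Oh(\Lambda^6(d+n\sqrt d\,\nu^{1/4}))$ queries in total. Taking $\nu=m$ or $\nu=\min\{m,\log N\}$ proves both bounds.

\medskip\noindent\textbf{The case $n>d$.} Partition the indices into $d$ groups $I_1,\dots,I_d$ of size at most $\lceil n/d\rceil\le2n/d$. Put $F_j=\frac dn\sum_{i\in I_j}f_i$. Then $f=\frac1d\sum_jF_j$, and each $F_j$ is convex and $2$-Lipschitz on $B(0,2)$. By the first case, $\Oh(d^{7/4}\Lambda^6)$ queries to the $F_j$ suffice. Each takes at most $2n/d$ component queries, for a total of $\Oh(nd^{3/4}\Lambda^6)$. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
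It suffices to give a random instance on which every deterministic algorithm has the stated error with probability at least $2/3$.

\emph{The instance.} We use $nk$ coordinates $x_{ij}$, where $i\le n$ and $j\le k$. Put
\[
a=\frac1{\sqrt{nk}},\qquad \bar u=\frac a{4\log(40nk)},\qquad\mu=\frac{\bar u}{4k}.
\]
Draw uniform signs $s_{ij}\in\{\pm1\}$ and exponential offsets $u_{ij}^{+},u_{ij}^{-}$ of mean $\bar u$, all independent. Coordinate $(i,j)$ has two affine \emph{pieces}, $\pm x_{ij}-u_{ij}^{\pm}$. The one with sign $s_{ij}$ is called \emph{present}. Let $g_i$ be the maximum of the constant $-a$ and the $k$ present pieces of block $i$. Define
\[
f_i(x)=L\mu\,\min_{x'}\Big\{g_i(x')+\frac{\|x'-x\|^2}{2\mu}\Big\}.
\]
The function $g_i$ is convex and $1$-Lipschitz. By standard properties of the Moreau envelope, $f_i$ is convex, $L$-smooth and Lipschitz with constant $L\mu=G$, and
\[
\max\{-a,\ g_i-\mu/2\}\le f_i/G\le g_i .
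\]
The unit vector with entries $-as_{ij}$ shows that $f^*=-Ga$.

The minimizing $x'$ lies in $B(x,\mu)$. A present piece whose value at $x$ is more than $2\mu$ below the highest present piece is inactive on that ball. Such pieces do not affect $f_i(x)$ or $\nabla f_i(x)$.

\emph{A stronger oracle.} Given a query $(i,x)$, scan all $2k$ pieces of block $i$ in decreasing order of their values at $x$. For each scanned piece, disclose its identity, its offset and the sign of its coordinate. Stop at the level $2\mu$ below the first present piece. This information determines the true answers. Call a coordinate \emph{open} once one of its pieces has been scanned, and \emph{closed} before that.

Condition on everything disclosed up to any moment. The signs of the closed coordinates are still independent and uniform, and are independent of the offsets. About each undisclosed offset we know only that it exceeds some threshold. By memorylessness, the excesses over these thresholds are independent exponentials of mean $\bar u$.

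When a scan opens a coordinate, the piece it meets is present with probability $1/2$. So a query opens at most two coordinates in expectation up to and including the first present piece. After that, each piece with an undisclosed offset falls within the next $2\mu$ with probability at most $2\mu/\bar u=1/(2k)$. A query therefore opens at most three coordinates in expectation.

\emph{The error.} By Markov's inequality, with probability at least $0.88$ at most $nk/4$ coordinates are open at the end. In that case at least $n/2$ blocks have at least $k/2\ge4$ closed coordinates. Each such block has a closed coordinate with $s_{ij}\hat x_{ij}\ge0$ with conditional probability at least $15/16$. By Markov's inequality, with conditional probability at least $7/8$ this holds for at least half of these blocks. Finally, all $2nk$ offsets are at most $a/4$ with probability at least $0.95$.

These events hold together with probability at least $1-0.12-0.125-0.05>2/3$. Then at least $n/4$ blocks have $g_i(\hat x)\ge-a/4$, and hence $f_i(\hat x)\ge-Ga/2$. All other blocks have $f_i(\hat x)\ge-Ga$. Thus $f(\hat x)-f^*\ge Ga/8$.
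\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The hypotheses imply $8n\le d$. Theorem~\ref{thm:main} gives the upper bound $\Ot(d)$ in both cases. For smooth components, one full gradient gives the point $x^1\in\arg\min_{x\in\C}\ip{\nabla f(x^0)}x$, which satisfies $f(x^1)-f^*\le LD^2/2$. Started there, Varag has expected error at most $\epsilon/3$ after $\Oh(n\log(2n)+\sqrt{nLD^2/\epsilon})$ gradient queries \citep{lan2019}. Markov's inequality gives success probability $2/3$, and $n\le\sqrt{nLD^2/\epsilon}$ in the stated range.

For the lower bounds, rescale so that $D=2$ and apply Theorem~\ref{thm:lower}. In the first case, take $k=\lfloor d/n\rfloor$ and choose $L$ to give the prescribed $G$. Then $d/2\le nk\le d$, and the error is at least $G/(8\sqrt d)>\epsilon$. In the second case, take
\[
k=\Big\lfloor\min\Big\{\frac dn,\ \sqrt{\frac L{256\,n\epsilon\log(40d)}}\Big\}\Big\rfloor .
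\]
Then $k\ge8$ when $c$ is small enough, the instance has Lipschitz constant at most $LD$, and the error exceeds $\epsilon$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
Let $g$ be a standard Gaussian vector and let $F$ be $1$-Lipschitz. We use two classical facts \citep[Chapter 2]{ledoux2001}. Gaussian concentration states that $\Prob(F(g)>\E F(g)+t)\le e^{-t^2/2}$ for $t\ge0$. The Gaussian isoperimetric inequality implies that if $\Prob(F(g)>c)\le\bar\Phi(u)$, then $\Prob(F(g)>c+t)\le\bar\Phi(u+t)$ for all $t\ge0$.

\begin{lemma}\label{lem:iso}
If $F$ is $1$-Lipschitz and $\Prob(F(g)>c)\le p\le\bar\Phi(16)$, then $\E(F(g)-c)_+\le p/16$.
\end{lemma}
\begin{proof}
The case $p=0$ is trivial. Otherwise write $p=\bar\Phi(u)$ with $u\ge16$. Comparing densities gives $\bar\Phi(u+t)\le e^{-ut}\bar\Phi(u)$ for $t\ge0$. By isoperimetry,
\[
\E(F(g)-c)_+\le\int_0^\infty\bar\Phi(u+t)\,dt\le p/u\le p/16.\qedhere
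\]
\end{proof}

\begin{lemma}\label{lem:stein}
If $\varphi\ge0$ is Lipschitz, then $\|\E\nabla\varphi(g)\|\le\ell\,\E\varphi(g)+e^{-\ell^2/4}\sqrt{\E\varphi(g)^2}$.
\end{lemma}
\begin{proof}
Let $v$ be a unit vector and put $\eta=\ip vg$. Gaussian integration by parts gives
\[
\ip v{\E\nabla\varphi(g)}=\E[\eta\,\varphi(g)]\le\ell\,\E\varphi(g)+\E\big[(|\eta|-\ell)_+\,\varphi(g)\big].
\]
For $t\ge0$, the Gaussian density at $\ell+t$ is at most $e^{-\ell^2/2}$ times its value at $t$. Hence $\E(|\eta|-\ell)_+^2\le e^{-\ell^2/2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\end{document}
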